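# Reproducing Clean-data Procedures from Corrupted Data in Structured High-dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for high-dimensional error-in-variables regression, such as the CoCoLasso of Datta and Zou, repair one clean-data procedure at a time. We prove a transfer theorem that applies to arbitrary procedures. The data are Gaussian, the error covariance is known and bounded by a multiple of the clean covariance, and the dimension is at most polynomial in the sample size $n$. We assume that the joint covariance of the covariates and the response can be estimated in relative operator norm at a polynomial rate. This includes sparse regression with a well-conditioned sparse covariance or precision matrix and $p\gg n$. Then every procedure that uses $n/C$ clean observations, and whose output has at most a small power of $n$ bits, can be reproduced in total variation from $n$ corrupted observations, uniformly in the parameter. For bounded metric losses, the risk of every clean-data estimator is matched within a factor of two, up to a negligible remainder. In the sparse models, missing data and bounded multiplicative errors cost a polylogarithmic factor. Such a transfer cannot go through pseudo-data, because in the same models it can be impossible to reproduce even one clean observation. The results establish existence and do not provide efficient algorithms.

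*MSC subject classifications:* Primary 62J07, 62B15; secondary 62C20.

*Keywords:* Comparison of experiments, cross-validation, error in variables, high-dimensional regression, missing data.

## 1. Introduction

Consider the linear model $y=X\beta^*+w$ with $n$ observations and $p$ predictors. Instead of $X$ we observe a corrupted matrix $Z$. Under additive error, $Z=X+A$ and the rows of $A$ have a known covariance $\Sigma_A$. Under multiplicative error, each entry of $X$ is multiplied by a random factor, which is zero when the entry is missing.

Datta and Zou (2017) ask for a modification of the Lasso whose solution is comparable to the one that clean data would give. Their CoCoLasso projects an unbiased surrogate of the Gram matrix onto the positive semi-definite cone. It then runs the ordinary Lasso on pseudo-data built from the projection. They correct cross-validation in the same way, and they suggest that other penalized methods can be treated likewise.

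The surrounding theory has developed one task at a time. Estimation bounds are given by Rosenbaum and Tsybakov (2010), Loh and Wainwright (2012) and Belloni, Rosenbaum and Tsybakov (2017). Support recovery is studied by Loh and Wainwright (2017), and confidence statements by Belloni, Chernozhukov and Kaul (2017) and Wang et al. (2019). Chandrasekher, El Alaoui and Montanari (2020) analyze the Lasso after imputation. Datta and Zou (2020) study corrected cross-validation when $p$ is fixed. Many of these analyses recover the clean-data rate, but each needs its own estimator and proof.

In this article we ask whether a single principle lies behind this pattern. Can corrupted data do whatever a proportionally smaller clean sample can do?

We show that they can, in a broad class of Gaussian models. Suppose that the joint covariance of $(x_i,y_i)$ has eigenvalues bounded away from zero and infinity, that the errors are Gaussian with $\Sigma_A$ bounded, and that $p\le n^K$. Let $\beta^*$ have at most $s$ nonzero entries. Let the design covariance, or its inverse, have at most $d$ nonzero entries in each row, where $s+d^2\le n^{1-c}$. Then, for a constant $C$:

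1. Every procedure based on $n/C$ clean observations, with an output of at most $n^{1-c}/(s+d^2)$ bits, has a counterpart based on $n$ corrupted observations. The two outputs have the same distribution up to a vanishing total variation error, uniformly in the parameter.
2. For every totally bounded metric loss, each estimator based on $n/C$ clean observations has a counterpart with at most twice its risk at every parameter value, plus a remainder of any prescribed polynomial order.

Nothing is assumed about how the clean procedure works. It may use all $p$ columns, be discontinuous, or tune itself by cross-validation. The first statement preserves the level and power of tests, the coverage and length of confidence intervals, and the distribution of a small selected model. The second carries over minimax and adaptive rates. Sparsity serves only to provide a preliminary estimate of the covariance.

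When $p\gg n$, one cannot prove this by converting the corrupted sample into a clean one. We give an example within the same class where no method produces even one observation with approximately the clean distribution.

Our proof considers samples whose rows have different signal levels. The joint law of the parameter and of many posterior draws turns out to depend on these levels essentially only through a few power sums. We can therefore lower the levels of the clean rows and compensate by adjusting those of noisy rows, while this joint law stays almost fixed.

Comparing experiments through problems with a limited number of decisions goes back to Blackwell (1953). The approximate theory is due to Le Cam (1964) and Torgersen (1991), and our first theorem bounds the deficiency for $M$-decision problems. Recent nonasymptotic work transforms entire samples. It includes sample amplification (Axelrod et al., 2022), changes of the noise distribution (Lou, Bresler and Pananjady, 2024), and reductions for spiked covariance models with more observations than variables (Bresler and Harbuzova, 2025).

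Posterior replicas, interpolation and Gaussian integration by parts are standard tools of spin glass theory (Nishimori, 2001; Talagrand, 2011). To our knowledge, the invariance under matching power sums is new, as is the resulting comparison for arbitrary procedures with $p\gg n$.

Our setting is narrower than that of Datta and Zou in some respects. They allow a fixed design and sub-Gaussian errors, and their estimator is practical. We need a structured Gaussian design, and our procedures come from the minimax theorem.

Section 2 describes the model and the transfer rule, and Section 3 states the main theorems. Section 4 treats additive and multiplicative errors in sparse regression. Section 5 concerns cross-validation. Section 6 gives two limits on what can be transferred, and Section 7 summarizes. The proofs are in Section 8.

## 2. The transfer rule

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $\preceq$ for the semi-definite order and $\mathrm{TV}$ for total variation distance.

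Put $q=p+1$. A *clean observation* is $(x_i,y_i)\sim N_q(0,\Gamma)$, where $\Gamma$ lies in a known set $\Theta$ of positive definite matrices. The matrix $\Gamma$ determines $\beta^*$, the design covariance $\Sigma$ and the noise variance $\sigma^2$. A *corrupted observation* is
$$
(z_i,y_i)\sim N_q(0,\Gamma+\Gamma_A),\qquad \Gamma_A=\operatorname{diag}(\Sigma_A,0),
$$
with $\Gamma_A$ known. The results of Section 3 hold for any known $\Gamma_A\succeq0$. Observations are independent. A *procedure* is a possibly randomized function of the sample. It may depend on $\Theta$ and $\Gamma_A$, but not on $\Gamma$.

Suppose that half of the corrupted sample has given an estimate $\widetilde\Gamma$, and let
$$
H=\widetilde\Gamma^{-1/2}\,\Gamma\,\widetilde\Gamma^{-1/2}-I. \tag{2.1}
$$
Call a draw from $N(0,I+tH)$ a *row of level $t$*. A clean observation multiplied by $\widetilde\Gamma^{-1/2}$ is a row of level one.

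If $\Gamma_A\preceq2\kappa\widetilde\Gamma$, we can add independent $N(0,2\kappa\widetilde\Gamma-\Gamma_A)$ noise to a corrupted observation and multiply by $\{(1+2\kappa)\widetilde\Gamma\}^{-1/2}$. This gives a row of level
$$
r=1/(1+2\kappa). \tag{2.2}
$$
From a row $v$ of level $r$ we obtain one of any level $t\le r$ as $\sqrt{t/r}\,v+\sqrt{1-t/r}\,g$, with $g$ standard normal.

For a given prior and loss, the transfer rule has three steps:

1. Compute $\widetilde\Gamma$ from the first half of the corrupted sample.
2. Turn observations from the second half into rows of certain levels, all at most $r$.
3. Draw several parameter values from the posterior, and take the action with the smallest average loss over these draws.

The levels are chosen in Lemma 4. They make the rule perform almost exactly as it would on a sample containing $m$ clean rows. The minimax theorem then removes the prior and the loss.

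## 3. Theoretical analysis

As in the analysis of CoCoLasso, the model enters through a condition on a surrogate.

**Definition 1 (Closeness condition).** Let $\kappa\ge1$, $0<\delta\le1$ and $\eta\ge0$. The model is *$(\kappa,\delta,\eta)$-close* if there is a positive definite estimator $\widetilde\Gamma$, based on the first $\lfloor n/2\rfloor$ corrupted observations, such that for every $\Gamma\in\Theta$,
$$
\Gamma_A\preceq\kappa\Gamma,\qquad
\Pr\nolimits_\Gamma\big(\|\widetilde\Gamma^{-1/2}\Gamma\widetilde\Gamma^{-1/2}-I\|>\delta\big)\le\eta. \tag{3.1}
$$

Condition (3.1) does not make $N(0,\widetilde\Gamma)$ close to $N(0,\Gamma)$ in total variation. Their Kullback–Leibler divergence can be of order $p\delta^2$, which may be a large power of $n$.

Below, $C_0$ is a sufficiently large universal constant. For integers $L,k\ge2$, put
$$
\xi_k=\eta+C_0\,nq\Big\{C_0L\,\delta\sqrt{k(L+\log q)}\Big\}^{L}. \tag{3.2}
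$$

### 3.1. The distribution of the output

**Theorem 1.** *Assume (3.1) and $n\ge(C_0\kappa)^Lm$. Let $T$ be any procedure based on $m$ clean observations with values in a set of $M$ elements. There is a procedure $\widetilde T$ based on $n$ corrupted observations such that*
$$
\sup_{\Gamma\in\Theta}\mathrm{TV}\big(\mathcal L_\Gamma(\widetilde T),\mathcal L_\Gamma(T)\big)\le \xi_k+\sqrt{\frac{\log M}{k}}.
$$

### 3.2. Bounds for the statistical error

For estimation, the length of the output is unrestricted.

**Theorem 2.** *Assume (3.1) and $n\ge(C_0\kappa)^Lm$. Let $(\mathcal T,\varrho)$ be a totally bounded metric space of diameter at most one, let $\psi:\Theta\to\mathcal T$, and let $\nu\ge1$. For any $\mathcal T$-valued estimator $T$ based on $m$ clean observations, there is an estimator $\widetilde T$ based on $n$ corrupted observations such that*
$$
E_\Gamma\,\varrho(\widetilde T,\psi(\Gamma))^\nu\le2^\nu E_\Gamma\,\varrho(T,\psi(\Gamma))^\nu+\xi_2
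\qquad\text{for every }\Gamma\in\Theta. \tag{3.3}
$$

In polynomial dimension, a polynomial rate in (3.1) allows $L$ to be a constant.

**Corollary 1.** *Fix $K\ge1$ and $c\in(0,1)$. There is $C=C(K,c)$ with the following property. Suppose that (3.1) holds and*
$$
n\ge C,\quad p\le n^K,\quad \delta\le n^{-c},\quad \eta\le n^{-K-1},\quad m\le n/(C\kappa^{C}).
$$
*Then (3.3) holds with remainder $n^{-K}$. If also $\log M\le n^{-c}\delta^{-2}$, the conclusion of Theorem 1 holds with the bound $2n^{-c/4}$.*

A much slower preliminary rate is still useful. Suppose that $p\le n^K$, $\kappa$ is bounded and $\delta\le(\log n)^{-2}$. Taking $L$ to be a large multiple of $\log n/\log\log n$ gives (3.3) with $m=n^{1-o(1)}$ and remainder $\eta+n^{-K}$.

## 4. Sparse regression under two types of measurement errors

Let $\Theta(s,d)$ consist of the matrices $\Gamma$ with eigenvalues in $[1/K,K]$ for which $\beta^*$ has at most $s$ nonzero entries and one of the following holds:

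- (i) each row of $\Sigma$ has at most $d$ nonzero entries;
- (ii) each row of $\Sigma^{-1}$ has at most $d$ nonzero entries;
- (iii) $\Sigma$ is a given matrix, not necessarily sparse, and we set $d=1$.

Which case applies is fixed in advance. All sparsity patterns are unknown. Throughout this section,
$$
p\le n^K,\qquad s+d^2\le n^{1-c}. \tag{4.1}
$$
The constant $C$ depends only on $K\ge1$ and $c\in(0,1)$, and $n\ge C$.

### 4.1. Additive error

We obtain $\widetilde\Gamma$ by choosing a member of $\Theta(s,d)$ close to the unbiased surrogate. This is the projection idea of CoCoLasso, with the parameter space in place of the semi-definite cone.

**Lemma 1.** *Assume (4.1) and $\|\Sigma_A\|\le\tau^2$, where $1\le\tau\le(\log n)^2$. Then (3.1) holds on $\Theta(s,d)$ with*
$$
\kappa=K\tau^2,\qquad \delta=C\tau^2\sqrt{(s+d^2)\log n/n},\qquad \eta=n^{-K-1}.
$$

**Corollary 2.** *Assume (4.1), $\|\Sigma_A\|\le K$ and $m\le n/C$. The following hold on $\Theta(s,d)$.*

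*(a) Every procedure based on $m$ clean observations with $M$ possible outputs, where $\log M\le n^{1-c}/(s+d^2)$, can be reproduced from $n$ corrupted observations with total variation error at most $3n^{-c/12}$.*

*(b) The conclusion of Theorem 2 holds with remainder $n^{-K}$.*

Corrupted data can be generated from clean data. Hence, for every loss in Theorem 2, the minimax risks satisfy
$$
\mathcal R_{\rm clean}(n)\le\mathcal R_{\rm corrupted}(n)\le2^\nu\,\mathcal R_{\rm clean}(\lfloor n/C\rfloor)+n^{-K}.
$$
A metric of polynomial diameter is covered by rescaling it and enlarging $K$. Examples are the $\ell_1$, $\ell_2$ and $\ell_\infty$ errors for $\beta^*$, and the error for one coefficient or for $\sigma^2$. The Hamming and zero-one losses for the signed support are also covered.

### 4.2. Multiplicative error and missing data

Now let $z_{ij}=x_{ij}\chi_{ij}$. The factors $\chi_{ij}\in[0,1]$ have known distributions with $E\chi_{ij}\ge1/K$. They are independent of one another and of $(X,y)$. Bernoulli factors describe entries missing completely at random.

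The next lemma converts such errors into additive Gaussian errors. It follows the device of truncating a signed kernel used by Lou, Bresler and Pananjady (2024).

**Lemma 2.** *Let $\chi\in[0,1]$ have a known distribution with $E\chi\ge1/K$. For $b\ge3$ and $\tau=3Kb^2$, there is a randomized map $\Psi$ such that*
$$
\mathrm{TV}\big(\mathcal L(\Psi(x\chi)),N(x,\tau^2)\big)\le2e^{-b^2/4}\qquad\text{whenever }|x|\le b.
$$

**Corollary 3.** *Under (4.1) and this multiplicative model, both conclusions of Corollary 2 hold on $\Theta(s,d)$ for $m\le n/(\log n)^C$.*

## 5. Corrected cross-validation

Theorem 1 treats fitting, validation and refitting as a single procedure, so the selected tuning parameter needs no separate analysis.

Run the Lasso on $m$ clean observations. Choose $\lambda$ by cross-validation, with any number of folds, from a fixed grid of at most $n^K$ values. Report $\lambda$, the signed support of the final fit, and its nonzero coefficients rounded to a fixed set of at most $n^K$ numbers. If more than $s'\ge1$ variables are selected, report only $\lambda$ and that fact.

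**Corollary 4.** *Assume the conditions of Corollary 2 or of Corollary 3.*

*(a) If $s'(s+d^2)\le n^{1-2c}$ and $n$ is large, the distribution of this report can be reproduced from $n$ corrupted observations within $3n^{-c/12}$, uniformly on $\Theta(s,d)$.*

*(b) For every measurable $g:\mathbb R^q\to[0,1]$, the clean-data risk $E_\Gamma\, g(x,y)$ can be estimated from $n$ corrupted observations with mean squared error at most $1/m+n^{-K}$, uniformly on $\Theta(s,d)$.*

Part (a) holds because the report has $\log M\le Cs'\log n$. Part (b) follows by applying (3.3), with $\nu=2$, to the clean sample mean of $g$.

The correction of Datta and Zou relies on the validation loss being quadratic. In part (b), $g$ may be any bounded loss of any predictor fitted on independent data.

## 6. Limits of the transfer

Neither the restriction on the output nor the dependence on the dimension can be dropped.

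**Theorem 3.** *Let $\Sigma_A=I$, $\beta^*=0$ and $\sigma^2=1$.*

*(a) Let $p=n^9$. Let $\Sigma$ range over the matrices with unit diagonal and at most one further nonzero entry in each row, equal to $\pm n^{-3}$. For every sequence of procedures $\widetilde x$ based on $n$ corrupted observations,*
$$
\sup_\Sigma\mathrm{TV}\big(\mathcal L_\Sigma(\widetilde x),N(0,\Sigma)\big)\to1.
$$

*(b) For every $n$ and $\delta\in(0,1)$, there are a dimension $p$, a finite set of diagonal matrices $\Sigma$ with $\|\Sigma-I\|\le\delta$, and a binary statistic $T$ of one clean observation with the following property. Every procedure based on $n$ corrupted observations differs in law from $T$ by at least $0.49$ for some $\Sigma$ in the set.*

The matrices in (a) belong to the class of Section 4 with $d=2$. In that model every short summary of $n/C$ clean observations can be reproduced, although a single clean observation cannot.

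## 7. Summary

For Gaussian models of polynomial dimension whose covariance can be estimated in relative operator norm at a polynomial rate, Gaussian measurement error of known and bounded relative size costs at most a constant factor in sample size. This holds for the distribution of every sufficiently short output and, up to a factor of two, for every totally bounded metric loss.

Three questions remain open. We do not know whether the preliminary estimate can be dispensed with, which would cover arbitrary well-conditioned designs. Our constant grows with $\log p/\log n$, and Theorem 3(b) does not show that polynomial dimension is the true limit. Finally, we do not know when an efficient clean-data procedure has an efficient counterpart.

## 8. Proofs

### 8.1. Invariance of the law of posterior draws

Let $\pi$ be a finitely supported prior on symmetric $q\times q$ matrices with $\|H\|\le\delta$. Fix a vector of levels $\mathbf t\in[0,1]^N$. Draw $H_1\sim\pi$ and then independent rows $v_a\sim N(0,I+t_aH_1)$ for $a\le N$. Write $V=(v_1,\dots,v_N)$.

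Given $V$ and $H_1$, draw $H_2,H_3,\dots$ independently from the posterior given $V$. All the $H_\alpha$, including $H_1$, are then independent and identically distributed given $V$. Denote expectation by $E_{\mathbf t}$.

Let $f_H$ be the density of $V$ given $H$, and let $f=\sum_H\pi(H)f_H$. The joint density of $(V,H_1,\dots,H_J)$ is
$$
F_J=f(V)^{1-J}\prod_{\alpha\le J}\pi(H_\alpha)f_{H_\alpha}(V). \tag{8.1}
$$
Put $\zeta=C_1L\sqrt{k(L+\log q)}$ for a large universal constant $C_1$. In this subsection we assume $\zeta\delta\le1/8$.

**Lemma 3.** *Let $\Phi$ be a function of $H_1,\dots,H_k$ with $|\Phi|\le1$. For each $\mathbf t$ there is a polynomial $P$ of degree less than $L$ such that*
$$
\Big|\frac{\partial}{\partial t_a}E_{\mathbf t}\Phi-P(t_a)\Big|\le3q(4\zeta\delta)^L\qquad\text{for all }a\le N.
$$

The polynomial may depend on $\mathbf t$, but it is the same for every row.

*Proof.* For $1\le j\le L$ define weights
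$$
c_{j\alpha}=\begin{cases}1,&\alpha\le jk,\\ -(jk-1)/k,& jk<\alpha\le(j+1)k,\\ 0,&\text{otherwise.}\end{cases}
$$
They satisfy $\sum_\alpha c_{j\alpha}=1$ and $\sum_\alpha c_{j\alpha}^2\le2j^2k$.

Let $\partial$ be a derivative in $t_a$ or in a coordinate of $v_a$. Since $\partial\log f=E_{\mathbf t}[\partial\log f_{H_\alpha}\mid V]$, formula (8.1) gives
$$
\partial\log F_{jk}=E_{\mathbf t}\Big[\sum_\alpha c_{j\alpha}\,\partial\log f_{H_\alpha}\;\Big|\;V,H_1,\dots,H_{jk}\Big]. \tag{8.2}
$$
We have $F_J\le f$, and the scores grow at most quadratically in $V$. This justifies the differentiations and integrations by parts below.

For a scalar $t$, set
$$
G_\alpha(t)=I-(I+tH_\alpha)^{-1},\qquad S_j(t)=\sum_\alpha c_{j\alpha}G_\alpha(t).
$$
With a dot denoting $d/dt$, put
$$
D_1(t)=\dot S_1(t),\qquad D_j(t)=S_j(t)D_{j-1}(t)\quad(j\ge2).
$$
Thus $D_{j-1}$ depends only on $H_1,\dots,H_{jk}$.

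*Step 1: an exact expansion.* Fix $a$, write $v=v_a$, and evaluate all matrices at $t=t_a$. The Gaussian scores are
$$
\partial_{t_a}\log f_{H_\alpha}=\tfrac12\big\{v'\dot G_\alpha v-\operatorname{tr}G_\alpha/t_a\big\},\qquad
\nabla_v\log f_{H_\alpha}=-(I-G_\alpha)v,
$$
where $G_\alpha(t)/t$ is extended continuously to $t=0$. By (8.2) with $j=1$,
$$
2\,\partial_{t_a}E_{\mathbf t}\Phi=E_{\mathbf t}\big[\Phi\,\{v'D_1v-\operatorname{tr}S_1/t_a\}\big]. \tag{8.3}
$$
For $2\le j\le L$, the divergence in $v$ of the vector field $F_{jk}\,\Phi\,D_{j-1}v$ integrates to zero. By (8.2) and $\sum_\alpha c_{j\alpha}=1$, this says
$$
E_{\mathbf t}[\Phi\,v'D_{j-1}v]=E_{\mathbf t}[\Phi\operatorname{tr}D_{j-1}]+E_{\mathbf t}[\Phi\,v'D_jv]. \tag{8.4}
$$
Substituting (8.4) repeatedly into (8.3), we obtain
$$
2\,\partial_{t_a}E_{\mathbf t}\Phi=Q(t_a)+E_{\mathbf t}[\Phi\,v_a'D_L(t_a)v_a], \tag{8.5}
$$
where
$$
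Q(t)=E_{\mathbf t}\Big[\Phi\operatorname{tr}\Big\{\sum_{j=1}^{L-1}D_j(t)-S_1(t)/t\Big\}\Big].
$$
In $Q$, the law of $(H_\alpha)_{\alpha\ge1}$ is held fixed and only the scalar $t$ varies. No row appears in this expression, so $Q$ does not depend on $a$.

*Step 2: moment bounds.* For a random matrix $Y$, write $\|Y\|_*=(E_{\mathbf t}\|Y\|^{2L})^{1/(2L)}$. For each integer $i\ge1$,
$$
\sum_\alpha c_{j\alpha}H_\alpha^i=E_{\mathbf t}[H_1^i\mid V]+\sum_\alpha c_{j\alpha}\big(H_\alpha^i-E_{\mathbf t}[H_1^i\mid V]\big).
$$
The first term has norm at most $\delta^i$. Given $V$, the second is a sum of independent centered symmetric matrices. By (A.1), its norm exceeds $x$ with probability at most $2q\exp\{-x^2/(64j^2k\delta^{2i})\}$. Integrating this tail gives, for $C_1$ large,
$$
\Big\|\sum_\alpha c_{j\alpha}H_\alpha^i\Big\|_*\le\zeta\delta^i.
$$

Let $R=1/(4\zeta\delta)\ge2$. For complex $|t|\le R$ we have $|t|\delta\le1/4$ and $G_\alpha(t)=-\sum_{i\ge1}(-tH_\alpha)^i$. Therefore
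$$
\|S_j(t)\|_*\le2\zeta\delta|t|\le\tfrac12,\qquad \|\dot S_1(t)\|_*\le2\zeta\delta.
$$
Hölder's inequality now gives
$$
\big(E_{\mathbf t}\|D_j(t)\|^2\big)^{1/2}\le2\zeta\delta\,(2\zeta\delta|t|)^{j-1}\qquad(j\le L). \tag{8.6}
$$

*Step 3: truncation.* The function $Q$ is analytic on a neighborhood of the disc $|t|\le R$. On that disc, $|Q|\le6q\zeta\delta\le q$. Let $2P$ be its Taylor polynomial of degree $L-1$ at zero. Cauchy's estimate yields
$$
|Q(t)-2P(t)|\le2qR^{-L}=2q(4\zeta\delta)^L\qquad(0\le t\le1).
$$
Also $(E_{\mathbf t}|v_a|^4)^{1/2}\le4q$. By (8.6), the last term of (8.5) is at most $4q(2\zeta\delta)^L$ in absolute value. Adding the two errors and dividing by two proves the lemma. ∎

**Lemma 4.** *Let $0<r<1$, $B=\lceil(8L/r)(4e/r)^{L-1}\rceil$ and $N=(1+LB)m$. There are vectors $\mathbf t^0,\mathbf t^1\in[0,1]^N$, depending only on $m$, $L$ and $r$, such that $\mathbf t^0$ has $m$ entries equal to one, all entries of $\mathbf t^1$ are at most $r$, and*
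$$
|E_{\mathbf t^0}\Phi-E_{\mathbf t^1}\Phi|\le3Nq(4\zeta\delta)^L
$$
*for every $\Phi$ as in Lemma 3.*

*Proof.* Place $m$ rows at level $u$, and $Bm$ rows at each of the levels $b_1(u),\dots,b_L(u)$. We decrease $u$ from $1$ to $r$, starting from $b_i(1)=r(i-\tfrac12)/L$. The other levels follow the differential equation
$$
\frac{db_i}{du}=-\frac{\Lambda_i}{B},\qquad \Lambda_i=\prod_{l\ne i}\frac{u-b_l}{b_i-b_l}.
$$

Suppose that every $b_i$ is within $r/(4L)$ of its initial value. Then $b_i\in(0,r)$ and $|b_i-b_l|\ge r|i-l|/(2L)$. Hence
$$
|\Lambda_i|\le\frac{(2L/r)^{L-1}}{(i-1)!\,(L-i)!}\le\frac{(4L/r)^{L-1}}{(L-1)!}\le(4e/r)^{L-1},
$$
so that $|db_i/du|\le r/(8L)$. The solution therefore stays in this region and exists on all of $[r,1]$. Let $\mathbf t(u)$ be the resulting vector of levels, and set $\mathbf t^0=\mathbf t(1)$ and $\mathbf t^1=\mathbf t(r)$.

At each $u$, let $P$ be the polynomial supplied by Lemma 3. Lagrange's interpolation formula gives
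$$
\sum_a\frac{dt_a}{du}P(t_a)=m\Big\{P(u)-\sum_{i=1}^L\Lambda_iP(b_i)\Big\}=0.
$$
Since $|dt_a/du|\le1$ for all $a$, it follows that $|dE_{\mathbf t(u)}\Phi/du|\le3Nq(4\zeta\delta)^L$. Integrating over $u$ completes the proof. ∎

### 8.2. Proofs of Theorems 1 and 2

Take $k=2$ for Theorem 2. Both theorems are trivial if $\xi_k\ge1$. Otherwise the expression in braces in (3.2) is less than one, and $C_0\ge8C_1$ ensures $\zeta\delta\le1/8$.

Use Lemma 4 with $r$ as in (2.2). For $C_0$ large, the assumption $n\ge(C_0\kappa)^Lm$ gives
$$
N\le n/2,\qquad \epsilon:=3Nq(4\zeta\delta)^L\le(\xi_k-\eta)/2.
$$

*Conditioning on the first half.* Let $\Pi$ be a finitely supported prior on $\Theta$, and let $W$ be the first half of the corrupted sample. Call $\Gamma$ *good* if the matrix $H$ in (2.1) has norm at most $\delta$. By (3.1), the true parameter is good with probability at least $1-\eta$.

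If no point in the support of $\Pi$ is good, we output an arbitrary value. Otherwise, let $\pi_W$ be the posterior given $W$, restricted to the good points and normalized. We regard it as a prior on $H$.

A good $\Gamma$ satisfies $\Gamma_A\preceq\kappa\Gamma\preceq2\kappa\widetilde\Gamma$. By Section 2, the second half of the sample can be turned into $N$ rows with levels $\mathbf t^1$. We then draw $\Gamma_2,\dots,\Gamma_k$ from the posterior corresponding to $\pi_W$ and these rows. Conditionally on $W$ and on the true parameter $\Gamma_1$ being good, $(\Gamma_1,\dots,\Gamma_k)$ has exactly the law of Section 8.1 with prior $\pi_W$ and levels $\mathbf t^1$.

*Proof of Theorem 1.* Let $\ell(\Gamma,o)\in[0,1]$ be any loss on the $M$ outputs $o$, and write $\mathcal R_T(\Gamma)=E_\Gamma\ell(\Gamma,T)$. Output the minimizer $\hat o$ of $\sum_{\alpha=2}^k\ell(\Gamma_\alpha,o)$, breaking ties in a fixed order. Its conditional risk is $E_{\mathbf t^1}\Phi$, where $\Phi=\ell(\Gamma_1,\hat o)$.

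Consider the same function $\Phi$ at the levels $\mathbf t^0$. Given the rows $V$, let $\bar\ell(o)$ be the posterior expected loss. Let $\hat\ell(o)$ be the average loss over the $k-1$ draws. Hoeffding's lemma gives
$$
E_{\mathbf t^0}[\Phi\mid V]\le\min_o\bar\ell(o)+E_{\mathbf t^0}\big[\max_o\{\bar\ell(o)-\hat\ell(o)\}\mid V\big]
\le\min_o\bar\ell(o)+\sqrt{\frac{\log M}{2(k-1)}}.
$$
At the levels $\mathbf t^0$ there are $m$ rows of level one. Multiplied by $\widetilde\Gamma^{1/2}$, they are clean observations, to which $T$ can be applied. The Bayes risk $E_{\mathbf t^0}\min_o\bar\ell(o)$ is therefore at most $\int\mathcal R_T\,d\pi_W$. By Lemma 4,
$$
E_{\mathbf t^1}\Phi\le\int\mathcal R_T\,d\pi_W+\sqrt{(\log M)/k}+\epsilon.
$$
Average over $W$ on the event that $\Gamma_1$ is good, and bound the loss by one on its complement. Since $\mathcal R_T\ge0$, our rule has Bayes risk at most
$$
\int\mathcal R_T\,d\Pi+\sqrt{(\log M)/k}+\xi_k. \tag{8.7}
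$$

It remains to remove $\Pi$ and $\ell$. For $\Gamma\in\Theta$ and a set $O$ of outputs, put
$$
\varphi_{\Gamma,O}(\widetilde T)=\Pr\nolimits_\Gamma(\widetilde T\in O)-\Pr\nolimits_\Gamma(T\in O).
$$
Take a finite convex combination of these functions, with weights $\omega_{\Gamma,O}$. It equals the difference between the Bayes risks of $\widetilde T$ and $T$ for
$$
\Pi(\Gamma)=\sum_O\omega_{\Gamma,O},\qquad \ell(\Gamma,o)=\sum_{O\ni o}\omega_{\Gamma,O}/\Pi(\Gamma)\in[0,1].
$$
By (8.7), some procedure makes this combination at most $\sqrt{(\log M)/k}+\xi_k$. By (A.3), one procedure satisfies this bound for all $(\Gamma,O)$ simultaneously. ∎

*Proof of Theorem 2.* Take $\Phi=\varrho(\psi(\Gamma_1),\psi(\Gamma_2))^\nu$. At the levels $\mathbf t^0$, compute $T$ from the $m$ clean rows. The pairs $(\Gamma_1,T)$ and $(\Gamma_2,T)$ have the same law, so the triangle inequality gives
$$
E_{\mathbf t^0}\Phi\le2^\nu\int E_\Gamma\,\varrho(T,\psi(\Gamma))^\nu\,\pi_W(d\Gamma).
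$$
Fix a finite $(\epsilon/\nu)$-net of $\mathcal T$. From the corrupted data, output the net point nearest to $\psi(\Gamma_2)$. Its conditional risk is at most $E_{\mathbf t^1}\Phi+\epsilon\le E_{\mathbf t^0}\Phi+2\epsilon$.

Averaging over $W$ as before gives (3.3) integrated against $\Pi$, because $2\epsilon+\eta\le\xi_2$. Now apply (A.3) to the procedures with values in the net and to the functions
$$
\varphi_\Gamma(\widetilde T)=E_\Gamma\,\varrho(\widetilde T,\psi(\Gamma))^\nu-2^\nu E_\Gamma\,\varrho(T,\psi(\Gamma))^\nu.\qquad ∎
$$

*Proof of Corollary 1.* Take $k=\lceil n^{-c/2}\delta^{-2}\rceil$ and $L=\lceil5(2K+3)/c\rceil$. For large $n$ we have $k\ge2$, and the expression in braces in (3.2) is at most $n^{-c/5}$. Hence $\xi_2\le\xi_k\le n^{-K}$. Finally, $\sqrt{(\log M)/k}\le n^{-c/4}$. ∎

### 8.3. Proofs for Section 4

*Proof of Lemma 1.* The value of $\kappa$ follows from the eigenvalue bounds. Let $\|\cdot\|_{(j)}$ be the largest operator norm of a principal submatrix of order at most $j$. Let $\widehat\Gamma$ be the sample second moment matrix of the first half, minus $\Gamma_A$.

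By (A.2) and a union bound over submatrices, with probability at least $1-n^{-K-1}$,
$$
\|\widehat\Gamma-\Gamma\|_{(j)}\le\epsilon_j:=C\tau^2\sqrt{j\log n/n}\qquad\text{for }j\in\{2d,\,2s+1\}.
$$
Fix a sequence dense in $\Theta(s,d)$. Let $\widetilde\Gamma$ be its first member within $2\epsilon_j$ of $\widehat\Gamma$ in both norms, or its first member if there is none. On the event above, $\|\widetilde\Gamma-\Gamma\|_{(j)}\le3\epsilon_j$.

We use the following observation. Let $F$ and $\widetilde F$ have eigenvalues in $[1/K,K]$. Let $\omega$ and $\widetilde\omega$ be corresponding columns of their inverses, jointly supported on at most $j$ coordinates. Multiplying $F(\omega-\widetilde\omega)=(\widetilde F-F)\widetilde\omega$ by $(\omega-\widetilde\omega)'$ gives
$$
|\omega-\widetilde\omega|\le K^2\|F-\widetilde F\|_{(j)}. \tag{8.8}
$$

The operator norm of a symmetric matrix is at most its largest absolute row sum. In case (i) this gives $\|\Sigma-\widetilde\Sigma\|\le3\sqrt{2d}\,\epsilon_{2d}$. In case (ii), together with (8.8), it gives $\|\Sigma^{-1}-\widetilde\Sigma^{-1}\|\le3K^2\sqrt{2d}\,\epsilon_{2d}$. By the eigenvalue bounds, the latter inequality holds in all three cases.

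The last column of $\Gamma^{-1}$ is $\omega=(-\beta^{*\prime},1)'/\sigma^2$, and
$$
\Gamma^{-1}=\operatorname{diag}(\Sigma^{-1},0)+\omega\omega'/\omega_q,\qquad |\omega|\le K,\quad \omega_q\ge1/K.
$$
By (8.8), $|\omega-\widetilde\omega|\le3K^2\epsilon_{2s+1}$. Consequently,
$$
\|\widetilde\Gamma^{-1/2}\Gamma\widetilde\Gamma^{-1/2}-I\|\le K^3\|\Gamma^{-1}-\widetilde\Gamma^{-1}\|\le C\big(\sqrt d\,\epsilon_{2d}+\epsilon_{2s+1}\big),
$$
which is the stated bound. ∎

*Proof of Corollary 2.* For large $n$, the value of $\delta$ in Lemma 1 satisfies $\delta\le n^{-c/3}$ and $n^{1-c}/(s+d^2)\le n^{-c/3}\delta^{-2}$. Take $\tau^2=K$ and apply Corollary 1 with $c/3$ in place of $c$. ∎

*Proof of Lemma 2.* Let $\phi$ be the standard normal density. Let $\mathrm{He}_l(v)=E(v+\mathrm i\gamma)^l$, with $\gamma\sim N(0,1)$, be the Hermite polynomials. Jensen's inequality gives $\mu_l:=E\chi^l\ge K^{-l}$. For $|z|\le b$, define
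$$
h(z,v)=\sum_{l\ge0}\frac{(z/\tau)^l}{l!\,\mu_l}\mathrm{He}_l(v).
$$
The Hermite generating function shows that
$$
E\,h(x\chi,v)\,\phi(v)=\phi(v-x/\tau). \tag{8.9}
$$

Put $a=K|z|/\tau\le1/(3b)$. For $|v|\le b$,
$$
|h(z,v)-1|\le Ee^{a(|v|+|\gamma|)}-1\le e^{a(b+2)}-1<1,
$$
so $h$ is positive there. Orthogonality gives $\int h\phi=1$ and $\int h^2\phi\le e^{a^2}\le2$. By the Cauchy–Schwarz inequality, $\int_{|v|>b}|h|\phi\le2e^{-b^2/4}$.

Draw $v$ from the density proportional to $h(z,v)\phi(v)$ on $[-b,b]$, and set $\Psi(z)=\tau v$. For $|z|>b$ set $\Psi(z)=0$. When $|z|\le b$, the density of $v$ is within $4e^{-b^2/4}$ of $h\phi$ in $L^1$. Averaging over $\chi$ and using (8.9) proves the lemma. ∎

*Proof of Corollary 3.* Apply Lemma 2 independently to every entry of $Z$, with $b=C\sqrt{\log n}$. The result is within
$$
2np\big(e^{-b^2/4}+e^{-b^2/(2K)}\big)\le n^{-K-1}
$$
in total variation of the additive model with $\Sigma_A=\tau^2I$, where $\tau$ is of order $\log n$. Now argue as for Corollary 2 with this $\tau$ and with $K+1$ in place of $K$. Here $\kappa$ is of order $(\log n)^2$, which accounts for the polylogarithmic factor. ∎

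### 8.4. Proof of Theorem 3

The responses carry no information about $\Sigma$ and can be ignored.

*(a)* Put $\epsilon=n^{-3}$. Divide the coordinates into $B=n^7$ blocks of size $D=n^2$. Independently in each block, choose a uniform ordered pair $j\ne l$ and a uniform sign $\varsigma$, and set $\Sigma_{jl}=\Sigma_{lj}=\varsigma\epsilon$.

Let $\mathcal E_\Sigma$ be the set of $x\in\mathbb R^p$ whose restriction to every block has squared norm at most $1.1D$, and for which
$$
\sum_{\text{blocks}}\varsigma\,x_jx_l\ge0.8B\epsilon.
$$
Under $N(0,\Sigma)$ this sum has mean $B\epsilon$ and variance $O(B)$. Since $B\epsilon^2=n$, Chebyshev's inequality and chi-square tail bounds show that $\mathcal E_\Sigma$ has probability tending to one, uniformly in $\Sigma$.

For a given block, let $U$ be the Gram matrix of the corresponding columns of $Z/\sqrt2$. By (A.2) and chi-square tail bounds, with probability tending to one every block has $\max_jU_{jj}\le2n$ and $\|U\|\le1.1D$. On this event, the likelihood ratio of $(j,l,\varsigma)$ against $\Sigma=I$ is, with $\rho=\varsigma\epsilon/2$,
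$$
(1-\rho^2)^{-n/2}\exp\Big\{\frac{2\rho U_{jl}-\rho^2(U_{jj}+U_{ll})}{2(1-\rho^2)}\Big\}=1+\tfrac12\varsigma\epsilon U_{jl}+O(\epsilon/n).
$$

Fix a vector $x$ on the block with $|x|^2\le1.1D$. For large $n$, the posterior mean of $\varsigma x_jx_l$ is at most
$$
(1+o(1))\frac{\epsilon\,x'Ux}{2D(D-1)}+O(\epsilon/n)\le0.61\epsilon,
$$
and its posterior second moment is at most two.

Given the data and $\widetilde x$, the parameters of different blocks are independent. Chebyshev's inequality shows that the prior average of $\Pr_\Sigma(\widetilde x\in\mathcal E_\Sigma)$ tends to zero. This proves (a).

*(b)* Consider one coordinate with variance $1+h$. Fix an integer $l\ge1$ and $0<\epsilon\le\delta/l$. Define two priors by giving mass $2^{1-l}\binom li$ to $h=i\epsilon$, for even $i$ and for odd $i$ respectively.

Let $f_h$ be the density of the data on this coordinate. The two mixtures differ by $2^{1-l}$ times an $l$th finite difference of $f_h$, and the even mixture is at least $2^{1-l}f_0$. By dominated convergence, as $\epsilon\to0$ their squared Hellinger distance is asymptotic to
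$$
4^{-l}\epsilon^{2l}\int(\partial_h^lf_h|_{h=0})^2/f_0.
$$

The integral $\int f_hf_{h'}/f_0$ equals $(1-hh')^{-1/2}$ for one clean observation and $(1-hh'/4)^{-n/2}$ for $n$ corrupted observations. Comparing the coefficients of $(hh')^l$, the ratio of the corrupted to the clean squared distance tends to
$$
4^{-l}\prod_{i=0}^{l-1}\frac{n+2i}{1+2i}.
$$
This is arbitrarily small for large $l$.

Choose $l$ large and then $\epsilon$ small, and use the two priors independently on $p$ coordinates. We can select $p$ so that $p$ times the clean squared distance is as large as we wish, while $p$ times the corrupted one is as small as we wish. Hellinger affinities multiply. We can thus make the total variation distance between the mixtures at least $0.99$ for one clean observation and at most $0.01$ for $n$ corrupted observations.

Let $T$ be the likelihood ratio test between the clean mixtures. A procedure that matches its law within $\epsilon'$ for every $\Sigma$ must satisfy $0.99-2\epsilon'\le0.01$, so $\epsilon'\ge0.49$. ∎

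## Appendix A: Standard results

**(A.1) Matrix Hoeffding inequality** (Tropp, 2012, Theorem 1.3). If $Y_\alpha$ are independent centered symmetric $q\times q$ matrices with $\|Y_\alpha\|\le a_\alpha$, then
$$
\Pr\Big(\Big\|\sum_\alpha Y_\alpha\Big\|\ge x\Big)\le2q\exp\Big\{-x^2\Big/\Big(8\sum_\alpha a_\alpha^2\Big)\Big\}.
$$

**(A.2) Gaussian matrices** (Vershynin, 2012, Corollary 5.35). Let an $n\times j$ matrix, $j\le n$, have independent standard normal entries. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt j+x$ of $\sqrt n$.

**(A.3) Minimax principle.** Let $\{\varphi_i\}$ be continuous affine functions on a compact convex set. Suppose that every finite convex combination of them takes a value at most $\epsilon$. Then some point satisfies $\varphi_i\le\epsilon$ for all $i$. For a finite family this follows from Sion (1958), and compactness gives the general case.

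We apply (A.3) to the randomized procedures with a given finite number $M$ of outputs. They form a weak* compact convex subset of $L^\infty(\mathbb R^{nq})^M$. The corrupted sample has a Lebesgue density under every $\Gamma$, so output probabilities are continuous affine functions on this set.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Belloni, A., Chernozhukov, V. and Kaul, A. (2017). Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469.

Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *J. R. Stat. Soc. Ser. B* **79** 939–956.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24** 265–272.

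Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.

Chandrasekher, K. A., El Alaoui, A. and Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45** 2400–2426. arXiv:1510.07123.

Datta, A. and Zou, H. (2020). A note on cross-validation for Lasso under measurement errors. *Technometrics* **62** 549–556.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35** 1419–1455.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* **40** 1637–1664.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45** 2455–2482.

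Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Nishimori, H. (2001). *Statistical Physics of Spin Glasses and Information Processing.* Oxford Univ. Press.

Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. *Ann. Statist.* **38** 2620–2651.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I.* Springer.

Torgersen, E. (1991). *Comparison of Statistical Experiments.* Cambridge Univ. Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing* 210–268. Cambridge Univ. Press.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* **174**. arXiv:1702.02686.
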